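# Explaining Bagged Boosting: Greedy Trees Can Exploit Any Order of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagging turns the hard decisions of a regression tree into soft ones, which is known to reduce variance by a constant factor. We show that inside boosting, this smoothing effect yields optimal rates of convergence. The base learner is the greedy least squares tree of any fixed depth, grown on subsamples of any sufficiently large fixed size, with leaf means computed from all the data. For periodic regression with a smooth design density, the boosted predictor attains the exact minimax rate over the Sobolev class of mixed smoothness $s$, for every $s\ge 2$ and in every dimension. Its squared error is of order $n^{-2s/(2s+1)}$ times the optimal power of $\log n$. Only the stopping time depends on $s$, and it can be chosen by validation. The splits are not randomized, and no condition links the regression function to the splitting criterion. The key fact is that a subagged greedy tree gains two derivatives in every coordinate, although each single tree is discontinuous.

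*Heading: Explaining bagged boosting*

## 1 Introduction

A regression tree is a step function, and it seems a poor tool for estimating a very smooth signal. Bühlmann and Yu (2000a) showed that bagging [Breiman, 1996] and its subsampling variant, subagging, replace the jump at an estimated split by a soft threshold. This lowers the variance near the split by a constant factor. They found that very small subsamples cause too much bias in regression. They also suggested that their analysis sheds light on the success of combining bagging with boosting [Bühlmann and Yu, 2000b; see also Breiman, 2001]. We prove that this combination, run with very small subsamples, is minimax optimal for arbitrarily smooth functions.

The data are i.i.d. pairs $(X_i,Y_i)$, $i=1,\dots,n$, with $Y_i=f(X_i)+\varepsilon_i$ and $p$-dimensional $X_i$.

**Definition 1.1** *[Bag-boosting]. Fix a depth $d$, a subsample size $m$, a shrinkage factor $\nu\in(0,1]$ and a number of bags $B$. Put $F_0=0$, and repeat the following for $k=0,1,\dots$*

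*(I) Draw $B$ independent subsamples of size $m$, each without replacement.*

*(II) On each subsample, grow a greedy least squares tree of depth $d$ for the residuals $Y_i-F_k(X_i)$. Give each leaf the mean residual of all those among the $n$ observations that fall into it.*

*(III) Obtain $F_{k+1}$ by adding $\nu$ times the average of these $B$ trees to $F_k$.*

We allow $B=\infty$, meaning the average over all subsamples. The procedure is then a deterministic function of the data. For $B=1$ it is the stochastic gradient boosting of Friedman (2002), except that the leaf values use all observations.

Suppose that $f$ is periodic, has interactions of order at most $q=\min(d,p)$, and has $s\ge2$ derivatives in each variable. Our main result is that after a suitable number $N$ of rounds,
$$\|F_N-f\|^2=O_P\Big(\big(n^{-1}\log^{q-1}n\big)^{2s/(2s+1)}\Big).$$
This is the minimax rate, familiar from tensor product smoothing splines [Lin, 2000].

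Earlier rates for high smoothness concern learners whose structure ignores the responses. Bühlmann and Yu (2003) proved that boosting a smoothing spline adapts to higher order smoothness, and their result is the model for ours. Mondrian forests are optimal up to two derivatives [Mourtada et al., 2020], and beyond that after debiasing [Cattaneo et al., 2023].

For greedy methods there are consistency results and slower rates [Zhang and Yu, 2005; Klusowski and Tian, 2024]. There are also rates under assumptions on the progress made by the splits [Chi et al., 2022; Vu and Watson, 2026]. Fang et al. (2026) obtain $n^{-2/3}$ for additive boosting, assuming that the tree structures eventually stop adapting. Ki and Guntuboyina (2026) obtain $n^{-2/3}$, up to logarithms, for least squares over a variation class associated with XGBoost.

Two papers are closest to our approach. Ustimenko et al. (2023) view boosting as gradient descent with a residual-dependent kernel that approaches a stationary one. We borrow this view. They use finitely many thresholds and add noise to the split scores. Dombry and Duchamps (2022) derive the population limit of boosting with softmax trees on bounded time intervals. They leave open its strong convergence and the admissible growth of the stopping time. We know of no earlier result in which an ensemble of greedy trees is minimax over Sobolev classes of arbitrarily high order.

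Section 2 describes the smoothing effect of subagging and the resulting decay of the bias. Section 3 gives the rates of convergence. Section 4 concludes, and section 5 contains the proofs.

## 2 Subagging greedy trees: the population case

### 2.1 The model and the tree

To exclude boundary effects we work on the torus $\mathbb T^p=(\mathbb R/\mathbb Z)^p$.

**(A1)** The law $P$ of $X$ has a positive, infinitely differentiable density $p_X$ on $\mathbb T^p$.

**(A2)** The error $\varepsilon$ is independent of $X$. It is the sum of an $\mathcal N(0,\sigma^2)$ variable with $\sigma>0$ and an independent centered sub-Gaussian variable [possibly zero].

Given a subsample, we open each of the $p$ circles at the midpoint of the longest gap between the subsample values. On the resulting cube we run ordinary CART [Breiman et al., 1984], without pruning. Thus every node of depth less than $d$ with at least two subsample points is split so as to minimize the residual sum of squares. The cut lies halfway between neighboring values in the node. Ties go to the smallest coordinate, and then to the smallest cut.

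Every node is a *box*, that is, a product of half-open arcs. Throughout, $d$ and $m$ are fixed, and
$$q=\min(d,p),\qquad m\ge q+2 .$$

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. For $g$ with Fourier coefficients $\hat g_\ell$, and for $\alpha\in\mathbb R$, put
$$|g|_\alpha^2=\sum_{\ell\in\mathbb Z^p}w_\ell^{2\alpha}|\hat g_\ell|^2,\qquad w_\ell=\prod_{j=1}^p(1+|\ell_j|).$$
This is the norm of the mixed Sobolev space $W^\alpha$. Let $\mathcal H^\alpha$ be the closed subspace spanned by the frequencies with at most $q$ nonzero entries, and let $\mathcal H=\mathcal H^0$. Every tree of depth $d$ belongs to $\mathcal H$.

**(A3)** $f\in\mathcal H^s$ and $|f|_s\le L$, for some real $s\ge2$.

For $d=1$ this is an additive model. For $d\ge p$ there is no structural restriction. The radius $L$ may be arbitrarily large compared with $\sigma$.

Constants in $\lesssim$ and $\asymp$ may depend on $p,d,m,L$, the design and error laws, and the smoothness indices. They never depend on $n,k,\nu,B$ or the particular $f$.

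### 2.2 Subagging as a smoothing operator

Let $r\in\mathcal H$ be a residual signal. Grow the tree on $m$ independent observations $(X_i,r(X_i)+\varepsilon_i)$. Let $\Pi$ be the $L^2(P)$ projection onto the functions that are constant on its leaves, and define
$$K_rg=\mathbb E[\Pi g],\qquad K=K_0 .$$
Then $K_rr$ is the population version of the subagged tree. Each $K_r$ is self-adjoint on $\mathcal H$, with $0\le K_r\le I$. Greedy selection makes the dependence on $r$ nonlinear.

**Proposition 2.1** *Assume (A1) and (A2). Let $r,g\in\mathcal H$ with $\|r\|\lesssim1$.*

*(i) $\langle g,K_rg\rangle\asymp|g|_{-1}^2$ and $|K_rg|_1\lesssim|g|_{-1}$.*

*(ii) $|(K_r-K)g|_1\lesssim\|r\|^{1/3}|g|_{-1}$.*

*(iii) $K$ is an isomorphism from $\mathcal H^\alpha$ onto $\mathcal H^{\alpha+2}$ for every real $\alpha$.*

*(iv) If $\alpha>1/2$ and $|r|_\alpha\lesssim1$, then $|(K_r-K)g|_{\alpha+1}\lesssim|r|_\alpha|g|_{\alpha-1}$.*

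Proof: See section 5.

Assertions (iii) and (iv) are a global form of the soft-threshold effect, valid for every depth. Under (A3), the subagged tree $K_ff$ belongs to $\mathcal H^{s+1}$. This average of step functions thus has one more derivative in each variable than is assumed of $f$.

### 2.3 Boosting the subagged tree

The population residuals of Definition 1.1 are
$$r_0=f,\qquad r_{k+1}=r_k-\nu K_{r_k}r_k .\tag{2.1}$$
We measure time by $\tau_k=1+k\nu$.

**Theorem 2.1** *[Decay of the bias]. Assume (A1)–(A3). Then, for all $\nu\in(0,1]$ and $k\ge0$,*
$$|r_k|_s\lesssim1,\qquad \|r_k\|\lesssim\tau_k^{-s/2},\qquad \nu\sum_{j\ge0}\tau_j\|r_j\|^2\lesssim1 .$$

Proof: See section 5.

The greedy steps therefore preserve the smoothness of the residual for all time. The exponent $s/2$ is the one obtained by boosting the fixed linear smoother $K$.

## 3 Minimax rates for bag-boosting

### 3.1 Known smoothness

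The next condition makes the Monte Carlo error negligible.

**(A4)** $n^{-A}\le\nu\le1$ for some fixed $A$, and $\nu/B\le n^{-2}$.

It covers fixed shrinkage with many bags, and also one bag per round with small shrinkage. Put
$$\delta_n=\big(n^{-1}\log^{q-1}n\big)^{s/(2s+1)} .$$

**Theorem 3.1** *[Minimax optimality]. Assume (A1), (A2) and (A4). Let $s\ge2$ and $N\nu\asymp\delta_n^{-2/s}$. Then*
$$\lim_{C\to\infty}\ \limsup_{n\to\infty}\ \sup_f\ \mathbb P\big[\|F_N-f\|>C\delta_n\big]=0,$$
*where the supremum is over all $f$ satisfying (A3). No estimator has error $o_P(\delta_n)$ uniformly over this class.*

Proof: See section 5.

**Remark 3.1.** Let $d\ge p$, and let $f$ have ordinary [isotropic] Sobolev smoothness $\beta\ge2p$. Then (A3) holds with $s=\beta/p$. The squared error is the classical optimal $n^{-2\beta/(2\beta+p)}$, up to a logarithmic factor.

### 3.2 Unknown smoothness and interaction order

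Take $m\ge p+2$. On one half of the data, compute $F_N$ for all depths $d\le p$ and all $N=\lceil2^i/\nu\rceil$ with $1\le 2^i\le n$. Truncate these fits at $\pm\log n$. Let $\tilde F$ be the one with the smallest squared error on the other half.

**Corollary 3.1** *Assume (A1), (A2) and (A4). For every $s\ge2$, $q\le p$ and $L$, we have $\|\tilde F-f\|=O_P(\delta_n)$ uniformly over (A3).*

Proof: For a candidate $g$, the variable $(Y-g(X))^2-(Y-f(X))^2$ has mean $e=\|g-f\|^2$ and variance $\lesssim e\log^2n$. There are $O(\log n)$ candidates. By Chebyshev's inequality, with probability tending to one, every validation average differs from its mean by at most
$$(e/n)^{1/2}\log^2n\le e/2+\log^4n/(2n).$$
Hence $\|\tilde F-f\|^2\le3\min e+2\log^4n/n$. Since $f$ is bounded, truncation does not increase the error for large $n$. Theorem 3.1 applies to one of the candidates. □

### 3.3 Discussion

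The subsample size may be any large constant, but it does not grow with $n$, and the constants in our bounds may depend badly on it. We do not treat subsamples proportional to $n$, nor do we show that subsampling is necessary.

Two further restrictions are used essentially. Periodicity allows a shift of the prediction point to be traded for a shift of the subsample. Computing leaf means from all observations makes every tree an orthogonal projection. The theorem does not cover a cube with boundary, or leaf means computed from the subsample alone.

## 4 Conclusions

Subagging smooths a whole greedy tree, on the entire covariate space and to every order. With small subsamples it leaves a large bias. That bias is smooth, and boosting removes it as fast as it would with a linear spline smoother. Together the two procedures make piecewise constant, response-driven trees minimax optimal for periodic functions of every smoothness $s\ge2$.

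## 5 Proofs

We start with the geometry of the tree. Write $x=(x_1,\dots,x_m)$ for the covariates of a subsample and $x+t=(x_1+t,\dots,x_m+t)$. Let $\mathbb E_0$ be expectation for independent uniform $x_i$, and let $|c|$ be the Lebesgue measure of a box $c$. We ignore the null set on which coordinates or gap lengths are tied.

Let $\mathcal C(x)$ be the set of boxes that occur as a leaf for some response vector $y\in\mathbb R^m$. Its cardinality is bounded. Shifting $x$, with $y$ fixed, shifts the tree, so $\mathcal C(x+t)=\mathcal C(x)+t$. Every box satisfies
$$|\widehat{(1_c)}_\ell|\le w_\ell^{-1}.\tag{5.1}$$

**Lemma 5.1**

*(a) There is a shift-invariant $H(x)$ with $\mathbb E_0H^{3/2}<\infty$ and $|c|^{-1}\le H(x)$ for all $c\in\mathcal C(x)$.*

*(b) For $h\in\mathcal H$, let $\Gamma_h(x)$ be the maximum of $(\int_ch)^2$ over all nodes $c$ that can occur at $x$. If $Z(x)\ge0$ is shift-invariant and $b\ge0$ is a function on $\mathbb T^p$, then*
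$$\mathbb E_0[Z\,\Gamma_h]\lesssim|h|_{-1}^2\,\mathbb E_0Z,\qquad \mathbb E_0[b(x_i)\Gamma_h]\lesssim|h|_{-1}^2\int b .$$

*(c) There is a finite set $\Lambda$ of nonzero linear forms on $\mathbb R^m$, with coefficients in $[-1,1]$, such that for given $x$ the tree depends on $y$ only through the signs of $\lambda(y)$, $\lambda\in\Lambda$.*

*(d) There is a nonempty open set $O\subset\mathbb R^m$ with the following property. For every set $S$ of $q$ coordinates there are an event $\Omega_S$ and a box $c_S(x)$ which is a node whenever $x\in\Omega_S$ and $y\in O$. Moreover,*
$$\sum_S\mathbb E_0\Big[1_{\Omega_S}\Big(\int_{c_S}h\Big)^2\Big]\gtrsim|h|_{-1}^2,\qquad h\in\mathcal H .$$

Proof: (a) A leaf contains a subsample point. Let $z$ be its $j$-th coordinate, and let $z^-,z^+$ be the circular neighbors of $z$ among all $m$ values. All cuts, including the opening of the circle, are midpoints. Hence the $j$-th side of the leaf contains the arc from $(z^-+z)/2$ to $(z+z^+)/2$.

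Let $h_j$ be the shortest length of the $m$ arcs of this form. If $h_j\le u$, then three values lie in an arc of length $2u$, which has probability $O(u^2)$. The $h_j$ are independent, so $H=\prod_jh_j^{-1}$ has the required properties.

(b) For $J\subset\{1,\dots,p\}$, let $h_J$ have Fourier coefficients $\hat h_\ell/\prod_{j\in J}(2\pi\mathrm i\ell_j)$ if the support of $\ell$ is $J$, and zero otherwise. These functions are continuous, and $\sum_J\int h_J^2\lesssim|h|_{-1}^2$. Integrating coordinate by coordinate shows that $\int_ch$ is a linear combination, with bounded coefficients, of values of the $h_J$ at corners of $c$.

Each corner coordinate solves $2v_j=x_{aj}+x_{a'j}$ in $\mathbb T$ for some $a\ne a'$. Thus
$$\Gamma_h(x)\lesssim\sum_J\sum_vh_J(v)^2,$$
where $v$ runs through the $2^p$ solutions for every choice of one pair per coordinate. The first bound follows by replacing $x$ with $x+t$ and averaging over $t$. For the second, condition on $x_i$. Each pair contains an index other than $i$, so the $p$ sums $x_{aj}+x_{a'j}$ remain independent and uniform.

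(c) The gain of a split is $(u^\top y)^2$, where $u$ is the unit contrast between its two groups of points. Two gains are compared through the signs of $(u\pm u')^\top y$, unless $u=\pm u'$, in which case they are tied for all $y$. Take for $\Lambda$ all nonzero forms $(u\pm u')^\top y/2$.

(d) Let $S=\{j_1,\dots,j_q\}$. Define $\Omega_S$ by requiring, for every $i\le q$ and in the order of the opened circles, that point $i$ comes first in coordinate $j_i$ and lies between points $m-1$ and $m$ in all other coordinates. This event is shift-invariant. It has positive probability, because the $p$ orders are independent uniform permutations.

Choose $y_1\gg\dots\gg y_q>0=y_{q+1}=\dots=y_m$. For each $i\le q$, isolating $i$ is then the unique best of all bipartitions of $\{i,\dots,m\}$. This remains true in a neighborhood $O$ of $y$. On $\Omega_S$, only coordinate $j_i$ realizes this bipartition.

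Let $c_S(x)$ be the resulting node that contains the points $q+1,\dots,m$. It shifts with $x$. For $j=j_i$, its side has length
$$l_j=(1+x_{aj}-x_{a'j})/2>1/2,$$
where $a$ is the last of all points in that coordinate and $a'\ne a$ is the first among $i+1,\dots,m$. Its other sides have length $l_j=1$.

Averaging over shifts gives
$$\mathbb E_0\Big[1_{\Omega_S}\Big(\int_{c_S}h\Big)^2\Big]=\sum_\ell|\hat h_\ell|^2\,\mathbb E_0\Big[1_{\Omega_S}\prod_{\ell_j\neq0}\frac{\sin^2(\pi\ell_jl_j)}{\pi^2\ell_j^2}\prod_{\ell_j=0}l_j^2\Big].$$
Suppose that $S$ contains the support of $\ell$. For $\ell_j\ne0$ we have
$$|\sin(\pi\ell_jl_j)|\ge\tfrac12|\sin(2\pi\ell_jl_j)|\ge\tfrac12\min_{a\ne a'}|\sin(\pi\ell_j(x_{aj}-x_{a'j}))|.$$
The minimum is below $u$ with probability $O(u)$, uniformly in $\ell_j$. Taking a small fixed $u$ shows that the coefficient of $|\hat h_\ell|^2$ is $\gtrsim w_\ell^{-2}$. □

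Let $T_th=h(\cdot+t)$. The next lemma is a periodic version of an idea of Cordes (1979).

**Lemma 5.2** *Let $G:\mathcal H^\alpha\to\mathcal H^\beta$ be an isomorphism such that $t\mapsto T_tGT_t^{-1}$ is infinitely differentiable in operator norm. Then $G$ defines an isomorphism $\mathcal H^{\alpha+\gamma}\to\mathcal H^{\beta+\gamma}$ for every real $\gamma$.*

Proof: The Fourier coefficients $G_\ell$ of this operator-valued function decay faster than any power of $w_\ell$, and $G=\sum_\ell G_\ell$. The operator $G_\ell$ maps the exponential of frequency $\ell'$ to a multiple of the one of frequency $\ell'+\ell$. Since $w_{\ell'+\ell}^\gamma\le w_\ell^{|\gamma|}w_{\ell'}^\gamma$, changing both indices by $\gamma$ multiplies the norm of $G_\ell$ by at most $w_\ell^{|\gamma|}$. So $G$ is bounded between the new spaces. The same argument applies to $G^{-1}$, because inversion is a smooth map. □

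**Proof of Proposition 2.1:**

Let $Mg$ be the projection of $p_Xg$ onto $\mathcal H$ with respect to Lebesgue measure. By (A1), $M$ is positive and invertible on $\mathcal H$, and Lemma 5.2 applies to it. Hence $|Mg|_\alpha\asymp|g|_\alpha$ for every $\alpha$. For every node $c$ we have $\langle g,1_c\rangle=\int_cMg$.

For $z\in\mathbb R^m$, let $\pi_c(x;z)$ be the probability that $c$ is a leaf when the responses are $z_i+\varepsilon_i$. It is unchanged when $x$ and $c$ are shifted together. By (A2), it is the convolution of a $[0,1]$-valued function of $z$ with a Gaussian density. It therefore extends to an entire function with
$$|\pi_c(x;z)|\le\exp\big(|\operatorname{Im}z|^2/(2\sigma^2)\big).\tag{5.2}$$
In particular it is uniformly Lipschitz on $\mathbb R^m$. Put
$$a_{x,c}(t)=\frac{|c|}{P(c+t)}\prod_{i=1}^mp_X(x_i+t).$$
By (A1), every derivative of $a_{x,c}$ is bounded uniformly in $x$ and $c$. With $r(x)=(r(x_i))_{i\le m}$, we have $K_r=S_rM$, where
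$$S_rh=\mathbb E_0\sum_{c\in\mathcal C(x)}|c|^{-1}a_{x,c}(0)\,\pi_c(x;r(x))\,1_c\int_ch .\tag{5.3}$$

*(i)* Lemma 5.1(a,b) gives $\int h\,S_rh\lesssim\mathbb E_0[H\Gamma_h]\lesssim|h|_{-1}^2$. The operator $S_r$ is symmetric for Lebesgue measure, so it is bounded from $\mathcal H^{-1}$ to $\mathcal H^1$. This proves both upper bounds.

For the lower bound, note that $\langle g,\Pi g\rangle\ge\langle g,1_c\rangle^2$ for every node $c$ of the tree. Also, $\mathbb P[z+\varepsilon\in O]$ is bounded below on $[-R,R]^m$ for each $R$. With $h=Mg$, Lemma 5.1(b,d) gives
$$\begin{aligned}\langle g,K_rg\rangle&\ge c_R\sum_S\mathbb E_0\Big[1_{\Omega_S}1_{[\max_i|r(x_i)|\le R]}\Big(\int_{c_S}h\Big)^2\Big]\\&\ge c_R\big(c-C\|r\|^2R^{-2}\big)|h|_{-1}^2,\end{aligned}$$
where $c_R>0$. Choose $R$ large.

*(ii)* Split according to whether $H\le R$ or $H>R$. By Lemma 5.1(a,b), for every $R>0$,
$$\Big|\int h\,(S_r-S_0)h\Big|\lesssim\mathbb E_0\Big[H\min\Big(1,\sum_i|r(x_i)|\Big)\Gamma_h\Big]\lesssim\big(R\|r\|+R^{-1/2}\big)|h|_{-1}^2 .$$
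Take $R=\|r\|^{-2/3}$ and use symmetry again.

*(iii)* By (i) and the Lax–Milgram lemma, $S_0:\mathcal H^{-1}\to\mathcal H^1$ is an isomorphism. The substitution $x\mapsto x+t$ shows that $T_tS_0T_t^{-1}$ is given by (5.3) with $a_{x,c}(t)$ in place of $a_{x,c}(0)$. The upper bound in (i) holds for any bounded weight in this position, with a constant proportional to its supremum. By Taylor's formula, $T_tS_0T_t^{-1}$ is therefore smooth in operator norm. Apply Lemma 5.2.

*(iv)* Substitute $x+t$ for $x$ in (5.3) and average over $t$. With $h=Mg$, this gives
$$(K_r-K)g=\mathbb E_0\sum_{c\in\mathcal C(x)}|c|^{-1}\,1_c*\big(a_{x,c}\,b_{x,c}\,(1_{-c}*h)\big),\tag{5.4}$$
where $b_{x,c}(t)=\pi_c(x;r(x+t))-\pi_c(x;0)$.

For $\alpha>1/2$ we have $\sum_{\ell'}w_{\ell'}^{-2\alpha}w_{\ell-\ell'}^{-2\alpha}\lesssim w_\ell^{-2\alpha}$, since the sum factorizes over coordinates. By Cauchy–Schwarz, $W^\alpha$ is an algebra: $|uv|_\alpha\le C_\alpha|u|_\alpha|v|_\alpha$.

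The function $b_{x,c}$ is a power series without constant term in the $m$ translates $r(x_i+\cdot)$. By (5.2) and Cauchy's estimate, its coefficients of total degree $j$ are at most $R^{-j}\exp(mR^2/(2\sigma^2))$, for any $R$. A fixed $R\ge2C_\alpha|r|_\alpha$ yields $|b_{x,c}|_\alpha\lesssim|r|_\alpha$.

Also $|a_{x,c}|_\alpha\lesssim1$. By (5.1), each of the two convolutions in (5.4) raises the smoothness index by one. Hence the $W^{\alpha+1}$ norm of (5.4) is $\lesssim\mathbb E_0[H]\,|r|_\alpha|h|_{\alpha-1}$. □

**Proof of Theorem 2.1:**

By Proposition 2.1(iii), $|g|_\alpha\asymp\|K^{-\alpha/2}g\|$ for even integers $\alpha$. By interpolation of Hilbert scales, this holds for all real $\alpha$. Put $Q=I-\nu K$. The spectral theorem gives
$$|Q^kg|_\alpha\lesssim\tau_k^{-(\beta-\alpha)/2}|g|_\beta,\qquad\alpha\le\beta.$$
With $G_j=(K_{r_j}-K)r_j$, the recursion (2.1) becomes
$$r_k=Q^kf-\nu\sum_{j<k}Q^{k-1-j}G_j .\tag{5.5}$$
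Thus, for $\alpha\le\min(s,\beta)$,
$$|r_k|_\alpha\lesssim\tau_k^{-(s-\alpha)/2}+\nu\sum_{j<k}\tau_{k-j}^{-(\beta-\alpha)/2}|G_j|_\beta .\tag{5.6}$$
We also use the elementary bound
$$\nu\sum_{j<k}\tau_{k-j}^{-a}\tau_j^{-b}\lesssim\tau_k^{-\theta}\qquad\text{for }a,b\ge0,\quad\theta<\min(a,b,a+b-1).\tag{5.7}$$

Put $E_k=\|r_k\|^2$ and $y_k=|r_k|_{-1}$. Since $0\le K_r\le I$, we have $E_{k+1}\le E_k-\nu\langle r_k,K_{r_k}r_k\rangle$. So $E_k\lesssim1$, and Proposition 2.1(i) gives
$$E_{k+1}\le E_k-c\nu y_k^2 .\tag{5.8}$$
If $y_k^2\gtrsim E_k^{1+\theta}$ for all $k$ and some $\theta>0$, then (5.8) implies $E_{k+1}^{-\theta}\ge E_k^{-\theta}+c'\nu$. Hence
$$y_k^2\gtrsim E_k^{1+\theta}\ \text{ for all }k\quad\Longrightarrow\quad E_k\lesssim\tau_k^{-1/\theta}.\tag{5.9}$$
[If $r_k=0$ at some step, all later residuals vanish.]

*Step 1: some polynomial decay.* We adapt an argument of DeVore and Temlyakov (1996). Proposition 2.1(i) gives
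$$|r_k|_1\le b_k:=1+|f|_1+C\nu\sum_{j<k}y_j,$$
and Cauchy–Schwarz gives $E_k\lesssim y_kb_k$. Therefore
$$E_{k+1}\le E_k\exp(-c\nu y_k/b_k),\qquad b_{k+1}\le b_k\exp(C\nu y_k/b_k).$$
With $\kappa=c/C$, the sequence $E_kb_k^\kappa$ is nonincreasing. Hence $y_k\gtrsim E_k/b_k\gtrsim E_k^{1+1/\kappa}$. By (5.9), $\|r_k\|^{1/3}\lesssim\tau_k^{-\zeta}$ for some $\zeta>0$.

*Step 2: a bound in $\mathcal H^1$.* Proposition 2.1(ii) now gives $|G_j|_1\lesssim\tau_j^{-\zeta}y_j$. Suppose that $y_k\lesssim\tau_k^{-\theta}$. Then (5.6) with $(\alpha,\beta)=(-1,1)$ and (5.7) give the same bound with any exponent below $\min(1,\theta+\zeta)$. Starting from $\theta=0$, we obtain
$$y_k\lesssim\tau_k^{-\theta}\qquad\text{for every }\theta<1.$$
Consequently $\nu\sum_j|G_j|_1\lesssim1$, and (5.6) yields $|r_k|_1\lesssim1$.

*Step 3: higher smoothness.* Suppose that $|r_k|_\alpha\lesssim1$ for all $k$. Hölder's inequality gives $|r_k|_\gamma\lesssim y_k^{(\alpha-\gamma)/(\alpha+1)}$ for $-1\le\gamma\le\alpha$. By Proposition 2.1(iv),
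$$|G_k|_{\gamma+1}\lesssim y_k^{(2\alpha-2\gamma+1)/(\alpha+1)},\qquad1/2<\gamma\le\alpha .\tag{5.10}$$
The interpolation bound with $\gamma=0$ and (5.9) give $E_k\lesssim\tau_k^{-\alpha}$. Summing (5.8) gives $\nu\sum_{j\ge k}y_j^2\lesssim\tau_k^{-\alpha}$. By Hölder's inequality again,
$$\nu\sum_{j:\,u\le\tau_j<2u}y_j^\theta\lesssim u^{1-\theta(\alpha+1)/2},\qquad u\ge1,\quad0<\theta\le2 .\tag{5.11}$$

First take $\alpha=1$ and $\gamma=3/4$. By (5.10) and Step 2, $|G_j|_{7/4}\lesssim y_j^{3/4}\lesssim\tau_j^{-7/10}$. Since $5/16+7/10>1$, formulae (5.6) and (5.7) give $|r_k|_{9/8}\lesssim1$.

Now let $9/8\le\alpha\le s$, and take $\gamma=\alpha-9/16$. By (5.10) and (5.11), the sum of $\nu|G_j|_{\alpha+7/16}$ over $u\le\tau_j<2u$ is $\lesssim u^{-1/16}$. Summing over dyadic $u$ gives
$$\nu\sum_j|G_j|_{\alpha+7/16}\lesssim1 .\tag{5.12}$$
By (5.6), we may replace $\alpha$ by $\min(s,\alpha+7/16)$. After finitely many steps $\alpha=s$, which proves the first two assertions.

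*Step 4: the weighted sum.* Use Step 3 with $\alpha=2$. Then $\nu\sum_j|G_j|_2\lesssim1$ by (5.12). Also $|G_j|_1\lesssim\tau_j^{-1/3}y_j$, so (5.11) with $\theta=1$ gives $\nu\sum_j\tau_j^{1/2}|G_j|_1\lesssim1$. Summing geometric series in the eigenvalues of $K$ shows that
$$\nu\sum_{i\ge0}\tau_{j+i}\|Q^ig\|^2\le\tau_j\|K^{-1/2}g\|^2+\|K^{-1}g\|^2\lesssim\tau_j|g|_1^2+|g|_2^2 .$$
The third assertion follows from (5.5) and Minkowski's inequality. □

**Proof of Theorem 3.1:**

We use three known results.

- **(F1)** [Gao, 2013; classical for $p=1$]. For $0<u<1/2$, the distribution functions on $[0,1]^p$ can be covered by $\exp(Cu^{-1}\log^{2p-2}(1/u))$ brackets of size $u$ in Lebesgue $L^1$.
- **(F2)** [Srebro et al., 2010, Theorem 1, for squared loss]. Let a class of functions be bounded by $b$, and let its Rademacher complexity be at most $\mathcal R$ on every set of $n$ points. With probability at least $1-1/n$, all its members satisfy $\|g\|^2\le2\|g\|_n^2+C(\mathcal R^2\log^3n+b^2n^{-1}\log n)$. Here $\|\cdot\|_n$ is the empirical norm.
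- **(F3)** [from the representation in Hoeffding, 1963, section 5]. A U-statistic $U$ of order $m$ with a $\{0,1\}$-valued kernel satisfies $\mathbb P[U>2\mathbb EU+u/\lfloor n/m\rfloor]\le e^{-u}$.

Put $T=\tau_N$. Then
$$T\lesssim n^{2/5},\qquad T\delta_n\lesssim1,\qquad\delta_n^2\asymp T^{-s}\asymp n^{-1}T^{1/2}\log^{q-1}n,\tag{5.13}$$
and $N$ is polynomial in $n$. Let $\eta=n^{-1/2}\log^{C_0}n$, with $C_0$ a large constant. All stochastic bounds below are uniform over (A3).

We identify functions with their values at the $X_i$ when convenient. For a subsample $I$, write $\mathcal C_I=\mathcal C(X_I)$. For $z\in\mathbb R^n$, let $\hat\Pi_{I,z}$ take full-sample means on the leaves of the tree grown on $(X_i,z_i)_{i\in I}$. This is an orthogonal projection in $\mathbb R^n$. Its average over all $I$ is denoted by $\hat K_z$, so $0\le\hat K_z\le I$.

Let $P_n$ be the empirical design measure. Every $c\in\mathcal C_I$ contains a subsample point. Fix $i\notin I$. Given $X_I$ and $X_i$, the count $nP_n(c)$ is at least one plus a binomial variable with parameters $n-m-1$ and $P(c)$. Hence
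$$\mathbb E[P_n(c)^{-1}\mid X_I,X_i]\lesssim P(c)^{-1}\lesssim H(X_I).\tag{5.14}$$

*Step 1: uniform bounds.* Let $\mathcal D$ be the class of functions $\int1_c\,\xi(dc)$, where $\xi$ is a signed measure on boxes with total variation at most $\log^2n$. Let $\phi(z,z')$ be the fraction of subsamples on which $z$ and $z'$ produce different trees. We claim that, with probability tending to one, the following hold for all $\Delta\in\mathcal D$, $k\le N$, $I$ and $z$:
$$\|\hat\Pi_{I,z}\varepsilon\|_n\le\eta,\qquad\|\Delta\|\lesssim\|\Delta\|_n+\eta,\tag{5.15}$$
$$\phi(\varepsilon+r_k,\varepsilon+r_k-\Delta)\lesssim\|\Delta\|+\eta,\qquad\phi(\varepsilon+r_k,\varepsilon)\lesssim\|r_k\|+\eta .\tag{5.16}$$

Given the design, there are only $O(n^m)$ possible leaves. The first bound in (5.15) is thus a sub-Gaussian union bound. The second follows from (F2). Indeed, boxes cut out polynomially many subsets of $n$ points, so $\mathcal D$ has $\mathcal R\lesssim n^{-1/2}\log^{5/2}n$.

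For (5.16), write a box indicator on $[0,1)^p$ as a signed sum of at most $4^p$ orthant indicators. Then each $\Delta\in\mathcal D$ is $4^p\log^2n$ times a difference of two distribution functions [put any unused mass at $(1,\dots,1)$]. By (F1), there is a deterministic family of at most $\exp(n\eta)$ functions $b\ge0$ such that every $\Delta\in\mathcal D$ satisfies
$$|\Delta|\le b,\qquad\mathbb Eb(X)\lesssim\|\Delta\|+n^{-1/2}$$
for one of them. Add the functions $|r_k|$, $k\le N$, to this family.

Put $z=\varepsilon+r_k$. By Lemma 5.1(c), a perturbation bounded by $b$ can change the tree on $I$ only if
$$\min_{\lambda\in\Lambda}|\lambda(z_I)|\le\sum_{i\in I}b(X_i).$$
We may take $\Lambda$ closed under permutations, so that this event is symmetric in the observations. Given the design, each $\lambda(z_I)$ has a bounded density. The event therefore has probability $\lesssim\mathbb Eb(X)$. Apply (F3) with $u=2n\eta$, and take a union bound over $b$ and $k$. This proves (5.16).

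*Step 2: the fitted noise.* Define
$$V_k=\big(I-(I-\nu\hat K_\varepsilon)^k\big)\varepsilon,\qquad v_k=\|V_k\|_n .$$
The sequence $v_k$ is nondecreasing. We show that
$$\mathbb Ev_k^2\lesssim(\tau_k/T)^{1/2}\delta_n^2,\qquad k\le N.\tag{5.17}$$

Let $\bar K$ be the average over $I$ of the sum, over $c\in\mathcal C_I$, of the projections onto $1_c$. It depends only on the design, and $\hat K_\varepsilon\le\bar K$. The function $\psi(u)=\tau_ku/(1+\tau_ku)$ is operator monotone, and $(1-(1-\nu u)^k)^2\le2\psi(u)$ on $[0,1]$. Consequently
$$\mathbb Ev_k^2\le2\,\mathbb E\langle\varepsilon,\psi(\bar K)\varepsilon\rangle_n\lesssim n^{-1}\mathbb E\operatorname{tr}\psi(\bar K).$$
For any subspace $\mathcal E\subset\mathbb R^n$, use $\psi(\bar K)\le I$ on $\mathcal E$ and $\psi(\bar K)\le\tau_k\bar K$ on its orthogonal complement. This gives
$$\operatorname{tr}\psi(\bar K)\le\dim\mathcal E+\tau_k\operatorname*{ave}_I\sum_{c\in\mathcal C_I}\frac{\min_{h\in\mathcal E}\|1_c-h\|_n^2}{P_n(c)} .$$

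Let $\mathcal E$ consist of the trigonometric polynomials in $\mathcal H$ with $w_\ell\le\tau_k^{1/2}$. For large $R$, the number of frequencies of $\mathcal H$ with $w_\ell\le R$ is of order $R\log^{q-1}R$. So $\dim\mathcal E\lesssim\tau_k^{1/2}\log^{q-1}n$.

Take for $h$ the partial Fourier sum of $1_c$. By (5.1) and the same count,
$$\|1_c-h\|^2\lesssim\tau_k^{-1/2}\log^{q-1}n,\qquad\sup|1_c-h|\lesssim\log^qn .$$
Use the first bound for the observations outside $I$ and the second for those in $I$. With (5.14), we obtain
$$\mathbb E\operatorname{tr}\psi(\bar K)\lesssim\tau_k^{1/2}\log^{q-1}n+\tau_kn^{-1}\log^{2q}n .$$
Together with (5.13), this proves (5.17).

*Step 3: sampling error for a fixed signal.* Put $e_k=\|\hat K_{\varepsilon+r_k}r_k-K_{r_k}r_k\|_n$. We show that
$$\mathbb Ee_k^2\lesssim\|r_k\|^2/n .\tag{5.18}$$
Write $r=r_k$, and let $\bar r_c$ be its $P$-mean on $c$. Let $\Pi_I$ be the $L^2(P)$ projection for the tree grown on $I$ with responses $\varepsilon+r$. Then
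$$\|\hat\Pi_{I,\varepsilon+r}r-\Pi_Ir\|_n^2\le\sum_{c\in\mathcal C_I}\frac{\big(\sum_{i:X_i\in c}(r(X_i)-\bar r_c)\big)^2}{n^2P_n(c)} .$$
For each $c$, condition on $X_I$ and on which observations fall into $c$. The terms with $i\notin I$ are independent and centered, with variance at most $\|r\|^2/P(c)$. Their expected contribution is $\lesssim\|r\|^2/(nP(c))$. The terms with $i\in I$ contribute $\lesssim n^{-1}(\sum_{i\in I}r(X_i)^2+\|r\|^2/P(c))$. Since $\mathbb EH<\infty$, the display has expectation $\lesssim\|r\|^2/n$.

It remains to compare $\operatorname{ave}_I\Pi_Ir$ with $K_rr$. By symmetry it suffices to do so at $X_n$. Given $X_n$, the average over $I\not\ni n$ is a U-statistic with mean $K_rr(X_n)$. Its variance is at most $m/(n-1)$ times that of its kernel [cf. Bühlmann and Yu, 2000a, Proposition 3.1]. Its expected variance is therefore at most $m\|r\|^2/(n-1)$. The remaining subsamples form a fraction $m/n$, and $\sup|\Pi_Ir|^2\lesssim H(X_I)\|r\|^2$. This proves (5.18).

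*Step 4: Monte Carlo error.* Let $R_k=Y-F_k$, and put
$$Z_k=\sum_{j<k}\big(F_{j+1}-F_j-\nu\hat K_{R_j}R_j\big).$$
Given the data, this is a martingale in $\mathbb R^n$. Its $j$-th increment has conditional second moment at most $\nu^2B^{-1}\langle R_j,\hat K_{R_j}R_j\rangle_n$. Each round applies an average of projections, so the conditional expectation of $\|R_j\|_n^2-\|R_{j+1}\|_n^2$ is at least $\nu\langle R_j,\hat K_{R_j}R_j\rangle_n$.

By Doob's inequality, $\mu=\max_{k\le N}\|Z_k\|_n$ satisfies
$$\mathbb E\mu^2\le4(\nu/B)\,\mathbb E\|Y\|_n^2\lesssim n^{-2}.\tag{5.19}$$

*Step 5: comparison of the two recursions.* Put
$$\Delta_k=F_k-(f-r_k),\qquad D_k=\Delta_k-V_k-Z_k .$$
Then $R_k=\varepsilon+r_k-\Delta_k$ and $D_0=0$. Using $V_{k+1}=V_k+\nu\hat K_\varepsilon(\varepsilon-V_k)$, we get
$$\begin{aligned}D_{k+1}={}&(I-\nu\hat K_{R_k})D_k+\nu(\hat K_{R_k}-\hat K_\varepsilon)(\varepsilon-V_k)+\nu(\hat K_{R_k}-\hat K_{\varepsilon+r_k})r_k\\&+\nu(\hat K_{\varepsilon+r_k}r_k-K_{r_k}r_k)-\nu\hat K_{R_k}Z_k .\end{aligned}$$
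The first operator is a contraction. For the next two terms we use
$$\|(\hat K_z-\hat K_{z'})h\|_n\le2\phi(z,z')\max_{I,z''}\|\hat\Pi_{I,z''}h\|_n .$$
Write $d_k=\|D_k\|_n$, $\omega=\eta+\mu$ and $a_k=\|r_k\|+\|r_k\|_n$. On the event of Step 1, whenever $\Delta_k\in\mathcal D$,
$$d_{k+1}\le d_k+C\nu(d_k+v_k+\omega)(v_k+\omega+a_k)+\nu(e_k+\mu).\tag{5.20}$$

By Theorem 2.1, $J=\nu\sum_k\tau_ka_k^2$ has bounded expectation. By Cauchy–Schwarz,
$$C\nu\sum_{j<i<N}a_i\le C\big(J\log(T/\tau_j)\big)^{1/2}\le2C^2J+\tfrac18\log(T/\tau_j).$$
Iterating (5.20) therefore shows the following. If $\Delta_j\in\mathcal D$ for all $j<k$, then $d_j\le U$ for all $j\le k$, where
$$U=e^{2C^2J+CT(v_N+\omega)}\;\nu\sum_{j<N}(T/\tau_j)^{1/8}\Big(C(v_j+\omega)(v_j+\omega+a_j)+e_j+\mu\Big).$$

The variable $U$ is defined whether or not the $\Delta_j$ lie in $\mathcal D$. Its exponential factor is $O_P(1)$, since $T\delta_n\lesssim1$. We have $\mathbb Ea_j^2\lesssim\tau_j^{-2}$ and $\nu\sum_{j<N}(T/\tau_j)^{1/8}\lesssim T$. By (5.17)–(5.19), the terms of the sum contribute as follows.

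- The terms $(v_j+\omega)^2$ and $\mu$ give $O_P(T\delta_n^2+T/n)$.
- The terms $a_jv_j$ have total expectation $\lesssim\delta_n\,\nu\sum_{j<N}\tau_j^{-1}(\tau_j/T)^{1/8}\lesssim\delta_n$.
- The terms $a_j\omega$ and $e_j$ give $O_P(T^{1/8}\eta)$.

By (5.13), all three are $O_P(\delta_n)$. Hence $U=O_P(\delta_n)$.

*Step 6: the differences stay in $\mathcal D$.* Let $\chi_j$ be the average of $\max_{c\in\mathcal C_I}P_n(c)^{-1/2}$ over the subsamples used in round $j$. These are drawn independently of the data, so $\mathbb E\chi_j^2\lesssim1$ by (5.14).

By (5.15), the mean of $R_j$ on a leaf $c$ is at most $P_n(c)^{-1/2}(\eta+\|r_j\|_n+\|\Delta_j\|_n)$ in absolute value. Also, $K_{r_j}r_j$ is a mixture of box indicators with total variation $\lesssim\|r_j\|\,\mathbb EH^{1/2}$. Consequently, if $\eta+\|\Delta_j\|_n\le\delta_n\log n$ for all $j<k$, then $\Delta_k$ is a mixture of box indicators with total variation at most
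$$U'=C\nu\sum_{j<N}\Big(\|r_j\|+\chi_j\big(\|r_j\|_n+\delta_n\log n\big)\Big).$$
Theorem 2.1 and (5.13) give $\mathbb EU'\lesssim\log n$.

Thus, with probability tending to one, the event of Step 1 holds, $U'\le\log^2n$, and $U+v_N+\omega\le\delta_n\log n$. On this event, suppose that $\Delta_j\in\mathcal D$ for all $j<k$. Step 5 gives $\eta+\|\Delta_j\|_n\le U+v_N+\omega$ for $j\le k$, and hence $\Delta_k\in\mathcal D$. Since $\Delta_0=0$, induction gives $\Delta_k\in\mathcal D$ for all $k\le N$. By (5.15) and Theorem 2.1,
$$\|F_N-f\|\le\|r_N\|+\|\Delta_N\|\lesssim T^{-s/2}+U+v_N+\omega=O_P(\delta_n).$$

*Step 7: the lower bound.* This part is standard. Take the $D\asymp T^{1/2}\log^{q-1}n$ real trigonometric basis functions of $\mathcal H$ with $w_\ell\le T^{1/2}$, and give them coefficients $\pm cn^{-1/2}$. By (5.13), all these sums satisfy (A3) when $c$ is small.

The Varshamov–Gilbert lemma selects $2^{D/8}$ of them at mutual distance $\gtrsim c(D/n)^{1/2}\asymp c\,\delta_n$. Their Kullback–Leibler divergences are $\lesssim c^2D$, since the non-Gaussian part of the error cannot increase a divergence. Fano's inequality completes the proof [cf. Tsybakov, 2009, chapter 2]. □
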